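# A short proof of the linear iteration bound for accelerated over-relaxation heavy-ball hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diao, Sun, Tang and Zhou showed that the algorithm AOR-HBHTP recovers every $s$-sparse signal from exact measurements within $c_0s$ iterations, where $c_0\ge3$ is an integer, under conditions on the restricted isometry constant and the parameters that depend on $c_0$. We give a short, self-contained proof. The entries of the signal are never sorted or grouped by magnitude. The proof uses an elementary fact: a sequence of positive subset sums of $s$ nonnegative numbers, each at most half the previous one, has at most $s$ terms. Under the same hypotheses, this gives the bound $2s+1\le c_0s$ for arbitrary $s$-sparse starting points. The accompanying error bound for noisy measurements follows from the same estimates, with its original constants.

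**Keywords:** compressive sensing; restricted isometry property; hard thresholding pursuit; heavy-ball method; number of iterations

**Mathematics Subject Classification:** 90C26, 90C52

## 1. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ is observed through

$$y=Ax+e, \tag{1.1}$$

where $A\in\mathbb R^{m\times N}$ has few rows and $e$ is noise. One looks for an $s$-sparse vector $z$, that is, a vector with at most $s$ nonzero entries, which makes $\|y-Az\|$ small.

Foucart's Hard Thresholding Pursuit (HTP [2]) takes a gradient step, selects $s$ indices, and solves a least-squares problem on them. Sun et al. [3] added heavy-ball momentum to this scheme. Diao, Sun, Tang and Zhou [1] then added the over-relaxation term of Wei and Chen [4], obtaining AOR-HBHTP. Their main result [1, Theorem 4.1] concerns exact measurements. Under a restricted isometry condition and restrictions on the parameters, it bounds the number of iterations by $c_0s$, whatever the sizes of the nonzero entries of $x$.

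Bounds linear in $s$ were obtained earlier by Needell and Tropp [5] for CoSaMP, by Dai and Milenkovic [6] for Subspace Pursuit, and by Bouchot, Foucart and Hitczenko [7] for HTP. Satpathi and Chakraborty [8] applied the method of [7] to the first two algorithms. These arguments all order or group the entries of $x$ by magnitude.

The proof in [1] also follows [7]. It sorts the entries and estimates how long the algorithm needs to capture the $p+q$ largest once it has the $p$ largest. It then partitions the support into blocks of comparable entries, assigns a logarithmic waiting time to each block, and runs an induction over the blocks. Finally it sums the waiting times by Jensen's inequality and optimizes the partition.

We show that all of these steps can be dropped. The proof has two parts.

i) **Contraction.** Under the hypotheses of [1, Theorem 4.1], the two standard estimates for HTP show that the energy of $x$ outside the selected set is at least halved from one pair of iterations to the next.

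ii) **Counting.** Each of these energies, while positive, exceeds the sum of any finitely many later ones. Hence each unsuccessful pair misses an index of the support that is not charged to any later pair. There are at most $s$ such indices.

The estimates in i) are Foucart's [2], with the momentum terms treated as in [1, 3]. The missed energy is already used to measure progress in [6, Theorem 2] and in [8]. The fact behind ii) is known from the analysis of the discrete Newton method; see [9] for that setting and [10] for an explicit statement. Our contribution is to use it in place of the decomposition by magnitude, which we have not seen done for pursuit algorithms.

Throughout, $1\le s\le N$, $\|\cdot\|$ is the Euclidean norm, and $a_+:=\max\{a,0\}$. The vector $x_T$ agrees with $x$ on the index set $T$ and vanishes on its complement $\overline T$. We write $\mathcal L_s(u)$ for the indices of $s$ entries of $u$ of largest absolute value, with ties broken arbitrarily. Section 2 recalls the algorithm, Section 3 proves the estimates, Section 4 counts the iterations, and Section 5 concludes.

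## 2. Algorithm: AOR-HBHTP

**Algorithm 1** (AOR-HBHTP [1]).

**Input:** $A$, $y$, $s$, and parameters $\alpha,\beta,\gamma\ge0$.

1. **Initialization:** Take any $s$-sparse vectors $x^0,x^1\in\mathbb R^N$.
2. **Iteration:** For $n=2,3,\dots$, compute

$$
\begin{aligned}
u^{n}&:=x^{n-1}+\alpha A^T(y-Ax^{n-1})+(\gamma I-\beta A^TA)(x^{n-1}-x^{n-2}),\\
S^{n}&:=\mathcal L_s(u^{n}),\\
x^{n}&:=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{n}\}.
\end{aligned}
$$

Thus $x^n$ is obtained after $n-1$ iterations. HTP is the case $\alpha=1$, $\beta=\gamma=0$.

## 3. Convergence analysis

**Definition 3.1.** The restricted isometry constant $\delta_k$ of $A$ is the least nonnegative number such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta_k\|z\|^2$ for all $k$-sparse $z$.

From now on we assume that $\delta:=\delta_{3s}<1$. We put $G:=I-A^TA$ and use the constants of [1]:

$$
\eta:=\sqrt{\frac{2}{1-\delta^2}},\qquad
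b:=\eta\big(|1-\alpha-\beta+\gamma|+(\alpha+\beta)\delta\big),\qquad
c:=\eta\big(|\beta-\gamma|+\beta\delta\big).
$$

The first lemma is standard [2].

**Lemma 3.1.** *If $|U\cup\operatorname{supp}(v)|\le k$, then $\|(Gv)_U\|\le\delta_k\|v\|$. If $|U|\le k$, then $\|(A^Tw)_U\|\le\sqrt{1+\delta_k}\,\|w\|$.*

*Proof.* Let $A_W$ consist of the columns of $A$ indexed by a set $W$ with $|W|\le k$. The eigenvalues of $A_W^TA_W$ lie in $[1-\delta_k,1+\delta_k]$. So $I-A_W^TA_W$ and $A_W^T$ have operator norms at most $\delta_k$ and $\sqrt{1+\delta_k}$. Take $W=U\cup\operatorname{supp}(v)$ and $W=U$, respectively. □

The next lemma reduces the parameter ranges of [1] to a bound on $b+c$.

**Lemma 3.2.** *For $t>0$, we have $b+c<t$ if and only if*

$$
\frac{1+2\beta\delta+2(\gamma-\beta)_+-t/\eta}{1-\delta}<\alpha<\frac{1-2\beta\delta-2(\beta-\gamma)_++t/\eta}{1+\delta}. \tag{3.1}
$$

*Proof.* Since $|a|=\max\{a,-a\}$ and $a+|a|=2a_+$,

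$$
(b+c)/\eta=\max\{1-\alpha+2(\gamma-\beta)_+,\ \alpha-1+2(\beta-\gamma)_+\}+(\alpha+2\beta)\delta .
$$

Solve the two resulting linear inequalities for $\alpha$. □

For $\gamma<\beta$ and $\gamma>\beta$, (3.1) is exactly the range of $\alpha$ in cases (I) and (II) of [1], respectively. There $t=1$ in Theorem 3.1, and $t=t_0<1/2$ in Theorem 4.1. We do not need the further restrictions on $\beta$ and $\gamma$ listed in those cases.

For the model (1.1), let $S:=\mathcal L_s(x)$ and $e':=Ax_{\overline S}+e$, so that $y=Ax_S+e'$. Define

$$
h^n:=x^n-x_S\quad(n\ge0),\qquad r_n:=\|x_{S\setminus S^n}\|\quad(n\ge2).
$$

The number $r_n^2$ is the missed energy. For the iteration bound, the following lemma is needed only with $e'=0$.

**Lemma 3.3.** *For every $n\ge2$,*

$$
\|h^n\|^2\le r_n^2+\big(\delta_{2s}\|h^n\|+\sqrt{1+\delta_s}\,\|e'\|\big)^2, \tag{3.2}
$$

$$
\frac{r_n}{\sqrt{1-\delta^2}}\le b\|h^{n-1}\|+c\|h^{n-2}\|+\alpha\eta\sqrt{1+\delta_{2s}}\,\|e'\|. \tag{3.3}
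$$

*Proof.* By the normal equations, $A^T(y-Ax^n)=A^Te'-A^TAh^n$ vanishes on $S^n$. Hence $h^n$ agrees with $Gh^n+A^Te'$ on $S^n$. Its part outside $S^n$ is $-x_{S\setminus S^n}$. Since $h^n$ is supported in $S\cup S^n$, Lemma 3.1 gives (3.2).

Next let $v:=u^n-x_S$. The choice of $S^n$ gives $\|u^n_S\|\le\|u^n_{S^n}\|$. Removing the common indices, we get $\|u^n_{S\setminus S^n}\|\le\|u^n_{S^n\setminus S}\|=\|v_{S^n\setminus S}\|$. Therefore

$$
r_n=\|(u^n-v)_{S\setminus S^n}\|\le\|v_{S^n\setminus S}\|+\|v_{S\setminus S^n}\|\le\sqrt2\,\|v_{S\cup S^n}\|.
$$

By the definition of $u^n$,

$$
v=\big[(1-\alpha-\beta+\gamma)I+(\alpha+\beta)G\big]h^{n-1}+\big[(\beta-\gamma)I-\beta G\big]h^{n-2}+\alpha A^Te'.
$$

We have $|S\cup S^n|\le2s$ and $|S\cup S^n\cup\operatorname{supp}(h^k)|\le3s$ for every $k$. Applying Lemma 3.1 term by term gives (3.3). □

These estimates also give the convergence theorem [1, Theorem 3.1], whose hypotheses imply $b+c<1$ by Lemma 3.2. It is not used in Section 4.

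**Theorem 3.1.** *Suppose that $\delta<1$ and $b+c<1$. Then $\theta:=\frac12\big(b+\sqrt{b^2+4c}\big)<1$, and for all $n\ge1$,*

$$
\|h^n\|\le\theta^{n-1}\big(\|h^1\|+(\theta-b)\|h^0\|\big)+\tau\|e'\|,\qquad
\tau:=\frac1{1-\theta}\Big(\alpha\eta\sqrt{1+\delta_{2s}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}\Big).
$$

*Proof.* We have $b\le\theta<1$, because $b^2\le b^2+4c<(2-b)^2$. Let $n\ge2$, $\kappa:=\sqrt{1+\delta_s}\,\|e'\|/(1-\delta_{2s})$ and $w:=\|h^n\|-\kappa$. If $w\ge0$, then (3.2) gives

$$
r_n^2\ge(w+\kappa)^2-(\delta_{2s}w+\kappa)^2\ge(1-\delta^2)w^2.
$$

So $w\le r_n/\sqrt{1-\delta^2}$ whatever the sign of $w$, and (3.3) yields

$$
\|h^n\|\le b\|h^{n-1}\|+c\|h^{n-2}\|+(1-\theta)\tau\|e'\|.
$$

Since $c=\theta(\theta-b)$, the numbers $V_n:=\|h^n\|+(\theta-b)\|h^{n-1}\|$ satisfy $V_n\le\theta V_{n-1}+(1-\theta)\tau\|e'\|$. Hence $\|h^n\|\le V_n\le\theta^{n-1}V_1+\tau\|e'\|$ for all $n\ge1$. □

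## 4. Number of iterations

We begin with the known fact about subset sums (see [9, 10]) and include its proof.

**Lemma 4.1.** *Let $x$ be $s$-sparse, and let $T_1,T_2,\dots$ be index sets with $\|x_{T_{j+1}}\|^2\le\frac12\|x_{T_j}\|^2$ for all $j$. Then $x_{T_j}=0$ for all $j>s$.*

*Proof.* Suppose that $x_{T_J}\ne0$. For each $j\le J$ we then have $x_{T_j}\neq0$, and

$$
\sum_{k=j+1}^{J}\|x_{T_k}\|^2\le(1-2^{j-J})\|x_{T_j}\|^2<\|x_{T_j}\|^2.
$$

So some index $i_j\in T_j\cap\operatorname{supp}(x)$ lies in none of $T_{j+1},\dots,T_J$. The indices $i_1,\dots,i_J$ are distinct, whence $J\le s$. □

**Theorem 4.1.** *Suppose that $\delta<1$ and $\rho:=b+c\le1/\sqrt2$. Let $x$ be $s$-sparse and $y=Ax$. For any $s$-sparse $x^0,x^1$, we have $x^n=x$ for all $n\ge2s+2$. Thus AOR-HBHTP recovers $x$ within $2s+1$ iterations.*

*Proof.* Here $x_S=x$ and $e'=0$. Since $\delta_{2s}\le\delta$, Lemma 3.3 gives

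$$
\|h^n\|\le\frac{r_n}{\sqrt{1-\delta^2}}\le b\|h^{n-1}\|+c\|h^{n-2}\|\qquad(n\ge2). \tag{4.1}
$$

Bounding the right side by the first inequality at $n-1$ and $n-2$, we obtain

$$
r_n\le br_{n-1}+cr_{n-2}\le\rho\max\{r_{n-1},r_{n-2}\}\qquad(n\ge4). \tag{4.2}
$$

For $j\ge1$, choose $T_j\in\{S\setminus S^{2j},\,S\setminus S^{2j+1}\}$ with $\|x_{T_j}\|=\max\{r_{2j},r_{2j+1}\}$. By (4.2), first $r_{2j+2}$ and then $r_{2j+3}$ is at most $\rho\|x_{T_j}\|$. Hence

$$
\|x_{T_{j+1}}\|\le\rho\|x_{T_j}\|. \tag{4.3}
$$

As $\rho^2\le\frac12$, Lemma 4.1 gives $x_{T_j}=0$ for $j>s$. So $r_n=0$ for $n\ge2s+2$, and then $h^n=0$ by (4.1). □

The main theorem of [1] follows at once.

**Corollary 4.1** ([1, Theorem 4.1]). *Let $c_0>2$ be an integer and $t_0:=\frac12\left(\frac1{16}\right)^{1/(c_0-1)}$. Suppose that*

$$
\delta_{3s}\le\frac{t_0}{\sqrt{2+t_0^2}},
$$

*which is condition (4.10) of [1]. Suppose also that $\alpha,\beta,\gamma\ge0$ satisfy (3.1) with $t=t_0$, as they do in both cases of condition (4.11) of [1]. Then AOR-HBHTP recovers every $s$-sparse $x$ from $y=Ax$ in at most $2s+1\le c_0s$ iterations.*

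*Proof.* We have $\delta<1$, and Lemma 3.2 gives $b+c<t_0<\frac12$. Apply Theorem 4.1 and note that $2s+1\le3s\le c_0s$. □

**Remark 4.1** (Starting points and indexing). For the usual choice $x^0=x^1=0$, put $S^0=S^1=\emptyset$. The first inequality of (4.1) then holds also for $n=0,1$, so the sets $T_j$ can start at $j=0$. This gives $x^n=x$ for all $n\ge2s$.

Consequently, if one counts by the superscript rather than by the iterations performed, the conclusion $x^{c_0s}=x$ also holds in Corollary 4.1. The only exception is $s=1$, $c_0=3$ with a nonzero start, where that conclusion can be false. Indeed, let $\beta=0<\gamma$ and $\operatorname{supp}(x)=\{1\}$, and let $x^1$ be a large multiple of the second unit vector. The vector $x^2$ is one of finitely many least-squares solutions, so the term $-\gamma x^1$ dominates $u^3$. Then $S^3=\{2\}$ and $x^3\ne x$.

**Remark 4.2** (The whole convergence range). In Theorem 4.1, assume only $\rho<1$, and choose an integer $\ell\ge1$ with $\rho^{2\ell}\le\frac12$. Inequality (4.3) still holds. Applying Lemma 4.1 to $T_1,T_{1+\ell},T_{1+2\ell},\dots$ gives recovery within $2\ell s+1$ iterations. So, for $s$-sparse signals and exact measurements, a bound linear in $s$ already holds under the hypotheses of [1, Theorem 3.1], with a constant depending on $\rho$.

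## 5. Conclusions

The iteration bound of [1] follows from the recursion (4.2) for the missed part of the signal and a count of distinct indices. For $s$-sparse signals and exact measurements, $2s+1$ iterations suffice whenever $\delta_{3s}<1$ and $b+c\le1/\sqrt2$. This range contains the hypotheses of [1, Theorem 4.1] for every $c_0$. We do not claim that the factor $2$ is optimal.
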